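# Stage limits of mixed-precision stabilized methods for linear diffusion under stochastic rounding: dimension three is critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision Runge–Kutta–Chebyshev (RKC) methods compute almost all of their matrix–vector products in low precision. In experiments they remain stable with far more stages than worst-case analysis allows. We ask how many low-precision stages any such method can take when the rounding errors are unbiased and only locally correlated, as under stochastic rounding. The answer depends on the space dimension $d$. We consider symmetric linear diffusion problems and explicit one-step schemes with fixed scalar coefficients, and we treat high-precision operations as exact. Stability means mean-square stability on all meshes, for all such errors of relative size at most $\sigma$. We prove that the first-order RKC scheme is limited to $\Theta(\sigma^{-1})$, $\Theta(\sigma^{-2}/\log\sigma^{-1})$ and $\Theta(\sigma^{-2})$ stages for $d=1$, $d=2$ and $d\ge3$. We then determine what the best scheme can do. Let $\ell$ be the step size times the spectral radius. With $1\le q\le c\sqrt\ell$ high-precision products per step, the least number of low-precision products is $\Theta\big(\sqrt\ell\,(1+\sigma^2V_d(\ell/q^2))\big)$, where $V_d(X)=X,\ \sqrt X,\ \log^2(2X),\ 1$ for $d=1,2,3$ and $d\ge4$. Thus one high-precision product sustains a quadratically growing step size over $e^{\Theta(1/\sigma)}$ stages in three dimensions, and over arbitrarily many in four. The optimum is attained by a new first-order scheme with a mesh-independent error bound.

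**Keywords:** explicit stabilized Runge–Kutta methods, mixed precision, stochastic rounding, mean-square stability, stability barriers.

**MSC:** 65L04, 65L06, 65L20, 65M12, 65G50.

## 1 Introduction

Low-precision arithmetic is cheap on current hardware, and mixed-precision algorithms try to move as much work into it as accuracy permits. Explicit stabilized methods are natural candidates. An $s$-stage RKC method admits steps proportional to $s^2$ [17], and nearly all of its stages serve only this purpose. Croci and Rosilho de Souza [6] showed that these stages can be evaluated in low precision without loss of order.

Whether they still provide stability was left open. With roundoff unit $u$, the analysis in [6] controls a single step when $us^2=O(1)$. Yet the two-dimensional experiments reported there are stable at $us^2\approx10^3$, which the authors attribute to cancellation of rounding errors. This suggests a question. *If rounding errors do cancel, how many low-precision stages can one high-precision product support, and is the Chebyshev recurrence the best way to use them?*

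In this paper we answer this question, up to constants, for
$$y'=-Ay,\qquad y(0)=y^0,\tag{1}$$
where $A$ is a symmetric discrete diffusion operator in dimension $d$ with spectrum in $[0,\rho]$. The rounding errors are unbiased and locally correlated, with relative size $\sigma$ (Definition 2.1). Stochastic rounding of sparse products gives $\sigma=O(u)$. Put $\ell=\Delta t\,\rho$ and
$$V_1(X)=X,\qquad V_2(X)=\sqrt X,\qquad V_3(X)=\log^2(2X),\qquad V_d(X)=1\quad(d\ge4).$$
Consider consistent explicit one-step schemes with fixed scalar coefficients and $1\le q\le c\sqrt\ell$ high-precision products per step. Require mean-square stability on all meshes and for all such errors. We prove that the least number of low-precision products per step is
$$s^*\asymp\sqrt\ell\,\big(1+\sigma^2V_d(\ell/q^2)\big).\tag{2}$$
We also find the stability threshold of the first-order scheme (RKC1) of [6]. Table 1 compares the two results. The Chebyshev recurrence reaches the best stage limit only in one dimension, and in three dimensions it misses it exponentially.

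| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| RKC1 | $\sigma^{-1}$ | $\sigma^{-2}/\log\sigma^{-1}$ | $\sigma^{-2}$ | $\sigma^{-2}$ |
| best scheme | $\sigma^{-1}$ | $\sigma^{-2}$ | $e^{\Theta(1/\sigma)}$ | unlimited |

*Table 1. Order of magnitude, as $\sigma\to0$, of the largest stable number of stages $s$ with $q=1$ and $\ell\asymp s^2$.*

Error propagation inside Runge–Kutta steps is a classical subject [12, 17]. In mixed precision, the stability of implicit schemes is studied in [2], and stabilized schemes of higher order with single-precision right-hand sides appear in [16]. Croci and Giles [5] found that the accumulation of stochastic rounding errors in the heat equation depends on $d$. Their estimates assume a bounded computed solution, and their constants depend on $s$ and $\ell$.

The closest results come from optimization and network averaging. De Sa et al. [7] express the variance of a randomly perturbed three-term recurrence through Chebyshev polynomials. Their condition uses no spatial structure and reads $\sigma^2s^3\lesssim1$ in our notation. Mohammadi, Razaviyayn and Jovanović [15] compute how gradient descent, the heavy-ball method and Nesterov's method amplify additive noise on $d$-dimensional tori. For $d=3$ the two accelerated methods amplify it by a power of the condition number. Berthier, Bach and Gaillard [1] adapt noiseless polynomial iterations to the spectral dimension. Here the noise is proportional to the stages and feeds back into them, and we optimize over all schemes. To our knowledge, neither (2) nor the thresholds in Table 1 were known.

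Section 2 sets out the error model, the problems and the schemes. Section 3 gives two stability criteria and applies them to RKC1. Section 4 constructs a scheme attaining (2), and Section 5 proves the lower bound. Section 6 concludes, and two appendices contain technical lemmas.

## 2 Preliminaries

We rescale time so that $\rho=1$ and the step size is $\ell$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on the numbers $d$ and $M$ of Definition 2.2.

### 2.1 Rounding error model

We keep the working assumptions of [6].

**Assumption 2.1.** High-precision operations, which include all linear combinations of vectors, are exact. There is no underflow or overflow.

A low-precision product returns $\widehat{Av}=Av+\xi$.

**Definition 2.1 (Error level).** Suppose that each error $\xi$, conditionally on everything computed before it, has mean zero and covariance $\Sigma$.

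- The errors have *level at most* $\sigma$ if $\Sigma\preceq D$ for a diagonal $D$ with $\operatorname{tr}D\le\sigma^2\|v\|^2$.
- They have *level at least* $\sigma$ if they have some finite upper level and $\Sigma\succeq D\succeq0$ for a diagonal $D$ with $\operatorname{tr}D\ge\sigma^2\|v\|^2$.

The matrices $D$ may depend on the past.

The errors $\xi_i=\pm\sigma v_i$ with independent fair signs satisfy both conditions. In all theorems we take $0<\sigma\le1$.

Stochastic rounding sends a number to one of its two floating-point neighbours so as to preserve its expectation. Each relative roundoff is at most $2u$ in modulus and has mean zero given the earlier ones [4].

**Lemma 2.1.** *Let $A$ be symmetric with $\|A\|\le1$ and at most $\bar m$ nonzeros per row. In each product, round the entries of $A$ and $v$ and every arithmetic operation stochastically, with fresh randomness. Then the errors have level at most $\bar m^{3/2}\bar\gamma$, where $\bar\gamma=(1+2u)^{\bar m+2}-1$. If the rounding of every diagonal entry has variance at least $\sigma^2$, they have level at least $\sigma$.*

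*Proof.* Each term $A_{ij}v_j$ is multiplied by at most $\bar m+2$ distinct roundoff factors. Hence $\mathbb E\xi=0$ and $|\xi|\le\bar\gamma|A||v|$. The rows of $A$ have norm at most one, so Cauchy–Schwarz gives $\operatorname{tr}\Sigma\le\bar\gamma^2\bar m\|v\|^2$. Rows with disjoint supports have independent errors. Thus $\Sigma$ has at most $\bar m^2$ nonzeros per row, and $\Sigma\preceq\bar m^2\operatorname{diag}\Sigma$.

Given the rounded diagonal entries $\hat A_{ii}$, the mean of $\xi_i$ is $(\hat A_{ii}-A_{ii})v_i$. The law of total covariance gives $\Sigma\succeq\sigma^2\operatorname{diag}(v_i^2)$. ∎

*Remark 2.1.* A matrix that is rounded once and then reused carries a bias, unless it is representable, and is outside the model. Lower bounds need a hypothesis such as a lower level, since floating-point operations can be exact.

### 2.2 Diffusion problems of dimension $d$

For each index $i$, define the probability measure $\mu_i$ by $f(A)_{ii}=\int f\,d\mu_i$.

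**Definition 2.2.** For an integer $d\ge1$ and $M\ge1$, the class $\mathcal A_d(M)$ consists of the symmetric matrices of any size with spectrum in $[0,1]$ and $\mu_i([0,\lambda])\le M\lambda^{d/2}$ for all $i$ and all $\lambda\ge0$.

This condition follows from the heat kernel bound $(e^{-tA})_{ii}\lesssim t^{-d/2}$ on taking $t=1/\lambda$. That bound is Nash's estimate [3]. It holds uniformly in the mesh size for standard finite differences for $-\nabla\cdot(a\nabla)$, with Dirichlet conditions and a scalar coefficient between two positive constants.

**Example 2.1.** Let $A_N=(I-\Delta_N)/(1+4dN^2)$, where $\Delta_N$ is the standard Laplacian on the unit torus with mesh size $1/N$. Its eigenvalues are
$$\frac{1+4N^2\sum_{a=1}^d\sin^2(\pi k_a/N)}{1+4dN^2}\gtrsim\frac{1+|k|^2}{N^2},\qquad -N/2<k_a\le N/2 .$$
All $\mu_i$ equal the normalized eigenvalue counting measure $\mu^N$. Hence $A_N\in\mathcal A_d(M_d)$ for a constant $M_d$, and we assume $M\ge M_d$ from now on.

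As $N\to\infty$, $\mu^N$ converges weakly to the law $\mu$ of $d^{-1}\sum_a\sin^2\theta_a$, with $\theta$ uniform on $[-\pi/2,\pi/2]^d$. Substituting $x_a=\sin\theta_a$ shows that
$$d\mu\ge c\,\lambda^{d/2-1}d\lambda\quad\text{on }[0,1/d].\tag{3}$$

### 2.3 Mixed-precision schemes

**Definition 2.3.** One step of a *$(q,s)$-scheme* forms at most $q$ exact and at most $s$ low-precision products with $A$, in any fixed order. The argument of each product, and the output, are linear combinations of the input $y$ and earlier products. The coefficients are real numbers that do not depend on $A$ or $y$.

Every explicit Runge–Kutta method, with any assignment of precisions, has this form. Let $v_j$ and $\xi_j$ be the argument and the error of the $j$th low-precision product. By linearity,
$$v_j=\gamma_j(A)y+\sum_{k<j}G_{jk}(A)\xi_k,\qquad y^+=R(A)y+\sum_k\beta_k(A)\xi_k\tag{4}$$
for real polynomials $\gamma_j,G_{jk},\beta_k,R$. We set $G_{jk}=0$ for $k\ge j$.

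The scheme is *consistent with step $\ell$* if $R(0)=1$ and $R'(0)=-\ell$. It is *mean-square stable*, for given $A$ and errors, if its iterates satisfy $\sup_n\mathbb E\|\hat y^n\|^2<\infty$ for every $y^0$. Our positive results give the stronger estimate
$$\sup_n\mathbb E\|\hat y^n-y(n\ell)\|^2\le C\,|y^0|_\ell^2,\qquad |y|_\ell^2:=y^T\min(1,\ell A)\,y,\tag{5}$$
where the minimum is applied to the eigenvalues. In the original time units, $|y|^2_\ell\le\min(\|y\|^2,\Delta t\,y^TAy)$. So (5) gives stability for all data and a root-mean-square error $O(\sqrt{\Delta t})$ for data of bounded energy, uniformly in time and in the mesh.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. With the standard damping, put $\omega_0=1+0.05/s^2$, $t_j=T_j(\omega_0)$ and $\omega_1=t_s/T_s'(\omega_0)$. The mixed-precision RKC1 scheme of [6] is the $(1,s)$-scheme
$$\begin{cases}\delta_0=0,\qquad\delta_1=-(\omega_1/\omega_0)\,\ell Ay,\\[2pt] t_j\delta_j=2t_{j-1}\big(\omega_0\delta_{j-1}-\omega_1\ell\,(Ay+\widehat{A\delta_{j-1}})\big)-t_{j-2}\delta_{j-2},\quad j=2,\dots,s,\\[2pt] y^+=y+\delta_s.\end{cases}\tag{6}$$

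## 3 The mixed-precision RKC method under stochastic rounding

### 3.1 A heuristic introduction

This subsection is motivation only. Recurrence (6) is essentially the leapfrog scheme for a wave equation, with the stage index as time. An error at one grid point launches a wave, and the wave causes new errors in proportion to its size. We expect stability when $\sigma^2$ times the squared space-time norm of this wave is small.

In the octave $\sqrt\lambda\approx2^{-r}$, a point source has spectral weight $2^{-dr}$ and produces a wave of amplitude $2^r$. In RKC1 the wave survives all $s$ stages, so the squared norm is about $s\sum_{2^r\le s}2^{(2-d)r}$.

If octave $r$ instead loses a fraction $\eta_r$ of its energy per period, the wave lives for $2^r/\eta_r$ stages. The squared norm becomes $\sum_r2^{(3-d)r}/\eta_r$. Damping one octave slows down all lower ones, so keeping $\ell\asymp s^2$ should require $\sum_r\eta_r\lesssim1$. For $d=3$ all $\log_2s$ octaves compete equally for this budget, and the best value is of order $\log^2s$.

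### 3.2 Internal error propagation

The next two lemmas are mean-square small-gain arguments in the spirit of [14]. Superscripts denote time steps. Iterating (4) gives
$$\hat y^n=R(A)^ny^0+\sum_{l<n}\sum_k(R^{n-1-l}\beta_k)(A)\,\xi_k^l.\tag{7}$$
The errors are martingale differences, so their contributions to $\hat y^n$ and $v_j^n$ are orthogonal in mean square. For $f\ge0$ and errors of level at most $\sigma$,
$$\mathbb E\,\xi^Tf(A)\xi=\mathbb E\operatorname{tr}(f(A)\Sigma)\le\sigma^2\Big(\max_i\int f\,d\mu_i\Big)\,\mathbb E\|v\|^2.\tag{8}$$
For $A=A_N$ and errors of level at least $\sigma$, the reverse inequality holds.

**Lemma 3.1.** *Let a scheme be consistent with step $\ell$, with $\deg R\lesssim\sqrt\ell$. Suppose that, for a number $\nu>0$ and a function $H$, we have on $[0,1]$ and for all $k$*
$$|R|\le1,\qquad\sum_j\gamma_j^2\le\nu(1-R^2)\min(1,\ell\lambda),\qquad\sum_jG_{jk}^2\le H,\qquad\nu\beta_k^2\le H.$$
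*If the errors have level at most $\sigma$ and $\theta:=\sigma^2\max_i\int H\,d\mu_i\le1/4$, then (5) holds.*

*Proof.* We have $\Gamma:=\sum_{n\ge0}\sum_j\gamma_j^2R^{2n}\le\nu\min(1,\ell\lambda)$. Let $\mathcal T=\sum_{l<n}\sum_j\mathbb E\|v_j^l\|^2$, which is finite. By (4) and (7), an error $\xi_k^l$ enters $\mathcal T$ with spectral weight at most $\sum_jG_{jk}^2+\beta_k^2\Gamma\le2H$. Hence (8) gives $\mathcal T\le\nu|y^0|_\ell^2+2\theta\mathcal T$, and $\mathcal T\le2\nu|y^0|^2_\ell$. Using (7) and (8) again,
$$\mathbb E\|\hat y^n-R(A)^ny^0\|^2\le(\theta/\nu)\,\mathcal T\le2\theta\,|y^0|_\ell^2.$$

Markov's inequality gives $|R''|\lesssim\ell^2$ on $[0,1]$, so $|R-e^{-\ell\lambda}|\lesssim\min(1,\ell\lambda)^2$. Therefore
$$|R^n-e^{-n\ell\lambda}|\le\frac{|R-e^{-\ell\lambda}|}{1-e^{-\ell\lambda}}\lesssim\min(1,\ell\lambda).$$
The two estimates give (5). ∎

**Lemma 3.2.** *Suppose that a scheme is mean-square stable for infinitely many of the matrices $A_N$, each time under some errors of level at least $\sigma$. Then $|R|\le1$ on $[0,1]$, and the nonnegative matrix*
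$$K_{jk}=\int\big(G_{jk}^2+\gamma_j^2\beta_k^2\big)\,d\mu$$
*has spectral radius at most $\sigma^{-2}$.*

*Proof.* The means $R(A_N)^ny^0$ are bounded, and the spectra of $A_N$ become dense in $[0,1]$. This proves $|R|\le1$.

Define $K^N$ like $K$, with $\mu^N$ in place of $\mu$. Let $y^0$ be a coordinate vector and $0<t<1$. By stability and the finite upper level, the numbers $m_j=\sum_nt^n\mathbb E\|v_j^n\|^2$ are finite. In $v_j^n$, keep only the deterministic part and the errors of steps $n$ and $n-1$. The reverse of (8) gives
$$m_j\ge\int\gamma_j^2\,d\mu^N+t\sigma^2\sum_kK^N_{jk}m_k.$$

Let $\mathcal Z=\{j:m_j=0\}$. For $j\in\mathcal Z$ we get $\gamma_j=0$ on the spectrum of $A_N$, and $K^N_{jk}=0$ for $k\notin\mathcal Z$. So $K^N$ is block triangular, and its $\mathcal Z$ block is strictly triangular. On the other block $(m_j)$ is a positive vector, so that block has spectral radius at most $1/(t\sigma^2)$. Let $t\to1$, and then $N\to\infty$, using $K^N\to K$. ∎

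### 3.3 Convergence and stability analysis

Put $W_1(s)=s^2$, $W_2(s)=s\log s$, and $W_d(s)=s$ for $d\ge3$.

**Theorem 3.3.** *Consider scheme (6) with $s\ge2$ and $s^2\le\ell\le1.9s^2$.*

*i) If $\sigma^2W_d(s)\le c$, then (5) holds for all $A\in\mathcal A_d(M)$ and all errors of level at most $\sigma$.*

*ii) If $\sigma^2W_d(s)\ge C$, then for all large $N$ the scheme is mean-square unstable for $A_N$ under any errors of level at least $\sigma$.*

*Proof.* Let $X=\omega_0-\omega_1\ell\lambda$. The vectors $t_j(y+\delta_j)$ satisfy the Chebyshev recurrence with forcing $-2\omega_1\ell\,t_{j-1}\xi_{j-1}$. Hence, as in [17],
$$\gamma_j=\frac{T_j(X)}{t_j}-1,\qquad G_{jk}=-2\omega_1\ell\,\frac{t_k}{t_j}U_{j-k-1}(X),$$
and the same formulas with $j=s$ give $R-1$ and $\beta_k$.

Write $\omega_0=\cosh a$, so that $sa\le\sqrt{0.1}$. Then $1+0.05j^2/s^2\le t_j\le1.051$ and $s^2\omega_1=s\sinh a\coth(sa)\in[1,t_s]$. It follows that $1\le\omega_1\ell\le1.997$, that $X\in[-0.997,\omega_0]$, and that $1-X^2\asymp\lambda$ for $\lambda\ge s^{-2}$.

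i) For $j\le s$ we have $|U_j(X)|\le(j+1)t_j$, and also $U_j(X)^2\le(1-X^2)^{-1}$ when $|X|<1$. So $G_{jk}^2$ and $\beta_k^2$ are $\lesssim(\lambda+s^{-2})^{-1}$. Since $T_j'=jU_{j-1}$, we also have $|\gamma_j|\lesssim\min(1,\ell\lambda)$.

If $X\le1$, then $|R|\le1/1.05$. If $X>1$, then $R>0$, and $T_s'\ge s^2$ on $[1,\omega_0]$ gives $1-R\ge s^2\lambda/t_s$. In both cases $1-R^2\gtrsim\min(1,\ell\lambda)$. Lemma 3.1 therefore applies with $\nu\asymp s$ and $H\asymp s/(\lambda+s^{-2})$. The last expression is decreasing, so Definition 2.2 gives
$$\int H\,d\mu_i\lesssim s\int_0^1\frac{\lambda^{d/2-1}}{\lambda+s^{-2}}\,d\lambda\lesssim W_d(s).$$

ii) As $\sigma\le1$, we may assume that $s$ is large. For $j\ge s/2$ and $\lambda\ge s^{-2}$ we have $|\gamma_j|\ge1-1/t_j\gtrsim1$. Write $X=\cos\vartheta$. Each row sum of the submatrix $(K_{jk})_{s/2\le j,k<s}$ is then at least
$$c\int_{\lambda\ge s^{-2}}\sum_{l=1}^{\lfloor s/2\rfloor}\frac{\sin^2l\vartheta}{\sin^2\vartheta}\,d\mu .$$
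We have $\sum_{l=1}^L\sin^2l\vartheta\ge L/2-1/(2\sin\vartheta)$ and $\sin^2\vartheta\asymp\lambda$. By (3), the spectral radius of $K$ is $\gtrsim s\int_{C/s^2}^{1/d}\lambda^{d/2-2}d\lambda\gtrsim W_d(s)$. Apply Lemma 3.2. ∎

*Remark 3.1.* The largest stability experiment in [6] has $d=2$, $s=512$ and $u=2^{-8}$. There $us^2=1024$ and $u^2s^3=2048$, while $u^2s\log s\approx0.05$. This comparison is only indicative, because [6] works with round-to-nearest and we have not tracked constants.

## 4 A mixed-precision scheme with multiscale damping

### 4.1 The scheme

We borrow two devices. The damping is a superposition of relaxation mechanisms, as in models of seismic attenuation [13]. The exact products serve as anchors for variance reduction and are combined with averaging, as in [7, 11].

Let $\ell\ge1$, and let $q,b$ be positive integers with $q\le\sqrt\ell$. Set
$$\tau=\frac1{2\sqrt\ell},\quad m=\Big\lceil\frac{96}\tau\Big\rceil,\quad h=\Big\lceil\frac mq\Big\rceil,\quad J=\lceil\log_2\tau^{-1}\rceil,\quad r_h=\lceil\log_2h\rceil .$$
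For $r=0,\dots,J$, put $\tau_r=2^{-r}$ and
$$\eta_r=\frac1{11}\Big(2^{-|r-r_h|/2}+\frac{\mathbf 1_{r\le r_h}}{r_h+1}+2^{-r/2}\Big),\qquad\text{so that}\quad\sum_r\eta_r\le1.\tag{9}$$
The three terms serve dimensions below, equal to and above three.

Divide $\mathbb Z$ into blocks $B_l=\{lh+1,\dots,(l+1)h\}$, and let $\bar f_l$ be the mean of a sequence $f$ over $B_l$. For $j\in B_l$, let $(\Pi f)_j$ be the value at $j$ of the affine function that equals $\bar f_{l-2}$ and $\bar f_{l-1}$ at the centres of $B_{l-2}$ and $B_{l-1}$. Put $\mathcal Df=f-\Pi f$.

Start from $\delta_j=0$ for $j\le0$ and $e_{-1}=z^r_{-1}=0$. For $j=0,\dots,m-1$, compute
$$\begin{cases}F_j=A(\Pi\delta)_j+\text{the mean of }b\text{ evaluations of }\widehat{A(\mathcal D\delta)_j},\\[3pt] e_j=\delta_{j+1}-\delta_{j-1},\qquad(1+\tau_r)z_j^r=(1-\tau_r)z_{j-1}^r+e_j-e_{j-1},\\[3pt] \delta_{j+1}-2\delta_j+\delta_{j-1}+\tau^2\delta_j+\tau e_j+\sum_{r=0}^J\eta_r\tau_rz_j^r=-F_j-\frac{j+1}{m}Ay,\end{cases}\tag{10}$$
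and return
$$y^+=y+\frac\kappa m\sum_{j=1}^m\delta_j.\tag{11}$$
The number $\kappa$ is fixed by $R'(0)=-\ell$, and we show below that $1/4\le\kappa\le1$. The recurrence is explicit: after substituting $e_j$ and $z^r_j$, the coefficient of $\delta_{j+1}$ is a positive scalar.

For $q=1$ we have $\Pi\delta=0$ throughout the step. Then, as in (6), the only exact product is $Ay$, and low precision is applied only to increments.

### 4.2 Cost analysis

The vectors $A(\Pi\delta)_j$ are combinations of $A\bar\delta_0,\dots,A\bar\delta_{q-2}$. Together with $Ay$, these make at most $q$ exact products. There are at most $bm\le193\,b\sqrt\ell$ low-precision products.

Like [6], we count only products. The variables $z^r_j$ need $J+1$ additional vectors and $O(J)$ vector operations per stage, where $J=O(\log2\ell)$. We have not tried to optimize the constants.

### 4.3 Convergence and stability analysis

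Fix $\lambda\in[0,1]$ and put $x=\lambda+\tau^2$. Let $g_j$ be the response $\delta_j$ of (10), with $A=\lambda$, $y=0$ and exact products, to a unit source added to the right-hand side at index $0$. Thus $g_j=0$ for $j\le0$. Define
$$S_j=\sum_{k\le j}g_k,\qquad Q_j=\sum_{k\le j}S_k,\qquad E_j=1-xS_j,\qquad\tilde g(\omega)=\sum_jg_je^{ij\omega}.$$
Let $r=r(\lambda)\in\{0,\dots,J\}$ satisfy $\tau_r\le\sqrt x<2\tau_r$. The resonant frequencies are
$$\Omega=\{\omega\in[-\pi,\pi]:\sqrt x/4\le|\tan(\omega/2)|\le\sqrt x\}.$$
The following two lemmas are proved in Appendix A.

**Lemma 4.1.** *We have*

*i) $\sum_{j\ge0}E_j^2\le6/\tau$;*

*ii) $|S_j|\le4/x$ for all $j$;*

*iii) $|\tilde g(\omega)|\lesssim(x+\omega^2)^{-1}$ on $[-\pi,\pi]\setminus\Omega$, and $\int_\Omega|\tilde g|^2d\omega\lesssim8^r/\eta_r$.*

**Lemma 4.2.** *If $\varphi_j=f_j-2f_{j-1}+f_{j-2}$ is square summable on $\mathbb Z$, then*
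$$\sum_j|(\mathcal Df)_j|^2\lesssim\int_{-\pi}^\pi\min(h,|\omega|^{-1})^4\,|\tilde\varphi(\omega)|^2\,d\omega.$$

**Theorem 4.3.** *Let $1\le q\le\sqrt\ell$ and $b\ge C\sigma^2V_d(\ell/q^2)$. Then scheme (10)–(11) is consistent with step $\ell$, and it satisfies (5) for all $A\in\mathcal A_d(M)$ and all errors of level at most $\sigma$.*

*Proof.* The $b$ errors in one mean are martingale differences and share the argument $v$. Their mean therefore acts as one product with error level at most $\sigma/\sqrt b$, and we treat it as such.

In an eigenspace of $A$, the solution of (10) is $\delta_j=-\lambda m^{-1}Q_jy-\sum_kg_{j-k}\xi_k$. Thus, in (4),
$$R=1-\frac{\kappa\lambda}{m^2}\sum_{j=1}^mQ_j,\quad\gamma_j=-\frac\lambda m(\mathcal DQ)_j,\quad G_{jk}=-(\mathcal Dg_{\cdot-k})_j,\quad\beta_k=-\frac\kappa mS_{m-k}.$$
Since $\deg R\le m\lesssim\sqrt\ell$, it remains to check the inequalities of Lemma 3.1.

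*The polynomial $R$.* Put
$$\phi(\lambda)=\frac x{m^2}\sum_{j=1}^mQ_j=\frac{m+1}{2m}-\frac1{m^2}\sum_{k=1}^m(m+1-k)E_k.$$
By Lemma 4.1 i), the last term is at most $\sqrt{6/(m\tau)}\le1/4$ in modulus. Hence $\phi\in[1/4,1]$, and consistency requires $\kappa=1/(4\phi(0))\in[1/4,1]$. Since $1-R=\kappa\phi\lambda/x$, we obtain
$$0\le R\le1,\qquad1-R^2\asymp\lambda/x\asymp\min(1,\ell\lambda).\tag{12}$$

*The majorant.* Let $H_0(\lambda)=8^r/\eta_r$ if $r\le r_h$, and $H_0(\lambda)=8^{r_h}$ otherwise. We have $x^{-1/2}\asymp2^r$, $h\asymp2^{r_h}$ and $2^{-|r-r_h|/2}\lesssim\eta_r\le1$. Therefore
$$\min(h^3,x^{-3/2})\lesssim H_0\lesssim h^3,\qquad\min(1,h\sqrt x)^4\,8^r/\eta_r\lesssim H_0.\tag{13}$$
For $r>r_h$, the last inequality uses $16^{r_h-r}\,8^r\,2^{(r-r_h)/2}\le8^{r_h}$.

*The polynomials $G_{jk}$.* Apply Lemma 4.2 to $g_{\cdot-k}$, for which $|\tilde\varphi|\le\omega^2|\tilde g|$. On $\Omega$ we have $|\omega|\asymp\sqrt x$. Lemma 4.1 iii) and (13) give
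$$\sum_jG_{jk}^2\lesssim\int_{-\pi}^\pi\frac{\min(1,h|\omega|)^4}{(x+\omega^2)^2}\,d\omega+\min(1,h\sqrt x)^4\frac{8^r}{\eta_r}\lesssim\min(h^3,x^{-3/2})+H_0\lesssim H_0.$$

*The polynomials $\gamma_j$.* Apply Lemma 4.2 to $Q$, for which $\varphi=g$. In the same way,
$$\sum_j(\mathcal DQ)_j^2\lesssim\frac1{x^2}\int_{-\pi}^\pi\min(h,|\omega|^{-1})^4d\omega+\frac{H_0}{x^2}\lesssim\frac{h^3}{x^2}.$$
By (12), the condition on $\sum_j\gamma_j^2$ holds with some $\nu\asymp h^3/m^2$.

*The polynomials $\beta_k$.* Lemma 4.1 ii), together with $m^2x\ge1$ and $h\le m$, gives
$$\nu\beta_k^2\lesssim\frac{h^3}{(m^2x)^2}\le\min(h^3,x^{-3/2})\lesssim H_0.$$

*The integral.* We may thus take $H=CH_0$. The set $\{\lambda:r(\lambda)\ge r\}$ has $\mu_i$-measure $\lesssim2^{-dr}$. By (9),
$$\int H\,d\mu_i\lesssim h^{3-d}+\sum_{r=0}^{r_h}2^{(3-d)r}\min\big(2^{(r_h-r)/2},\,r_h+1,\,2^{r/2}\big)\lesssim V_d(h^2).$$
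Here we use the first entry of the minimum for $d\le2$, the second for $d=3$, and the third for $d\ge4$. Finally $h^2\asymp\ell/q^2$, so $\theta\lesssim\sigma^2V_d(\ell/q^2)/b$, and Lemma 3.1 applies. ∎

*Remark 4.1.* Schemes (6) and (10) compute their increments from $Ay$ alone. Theorems 3.3 i) and 4.3 therefore extend to $y'=-Ay+f$ with constant $f$, after subtracting the steady state.

## 5 A stability barrier for all mixed-precision schemes

A bounded polynomial with a large derivative at $0$ must grow quickly away from $[0,1]$. We show that mean-square stability limits this growth, whatever the coefficients of the scheme are.

**Lemma 5.1.** *Let a $(q,s)$-scheme with $q\ge1$ satisfy the hypothesis of Lemma 3.2. Then there is a continuous $\Phi\ge0$ on $[0,1]$ with $\int\Phi\,d\mu\le2s/\sigma^2$ and the following property. If $\mathcal I\subset[0,1]$ is an interval, $z\in\mathbb C$, and $|z-\lambda|\le a|\mathcal I|$ for all $\lambda\in\mathcal I$, then*
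$$\log|R(z)|\le C_a\Big(q+|\mathcal I|\int_{\mathcal I}\Phi(\lambda)\,d\lambda\Big),\tag{14}$$
*where $C_a$ depends only on $a$.*

*Proof.* By Lemma 3.2, the vector $\alpha=(I-\sigma^2K/2)^{-1}(1,\dots,1)^T$ is positive, and $K\alpha\le2\sigma^{-2}\alpha$. With $D=\operatorname{diag}(\sqrt{\alpha_j})$, define
$$\Phi=\|D^{-1}GD\|_F^2+\|D^{-1}\gamma\|^2\,\|D\beta\|^2.$$
Then $\int\Phi\,d\mu=\sum_j(K\alpha)_j/\alpha_j\le2s/\sigma^2$.

Run the scheme on the scalar $y=1$, with every exact product replaced by multiplication by $\lambda$ and every low-precision product by multiplication by $z$. The output $P(\lambda,z)$ is a polynomial of degree at most $q$ in $\lambda$, and $P(z,z)=R(z)$. This run is the case $\xi_k=(z-\lambda)v_k$ of (4), so
$$P(\lambda,z)=R(\lambda)+(z-\lambda)\,\beta(\lambda)^T\big(I-(z-\lambda)G(\lambda)\big)^{-1}\gamma(\lambda).$$

For $\lambda\in[0,1]$, put $t=|z-\lambda|\sqrt{\Phi(\lambda)}$. Conjugate by $D$ and apply Lemma B.1. Since $t\le e^{(t^2-1)/2}$,
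$$|P(\lambda,z)|\le1+t\,e^{(1+t^2)/2}\le2e^{t^2}.$$
Lemma B.2, applied to $P(\cdot,z)$ at the point $z$, now gives (14). ∎

**Theorem 5.2.** *Let $q\ge1$ and $\ell\ge Cq^2$. Let a $(q,s)$-scheme be consistent with step $\ell$. Suppose that it is mean-square stable for infinitely many of the matrices $A_N$, each time under some errors of level at least $\sigma$. Then*
$$s\ge c\sqrt\ell\,\big(1+\sigma^2V_d(\ell/q^2)\big).$$

*Proof.* Since $|R|\le1$ on $[0,1]$, Markov's inequality gives $\ell\le2(q+s)^2$, so $s\gtrsim\sqrt\ell$. This settles $d\ge4$. For $d\le3$ it suffices, by Lemma 5.1, to prove
$$\int\Phi\,d\mu\gtrsim\sqrt\ell\,V_d(\ell/q^2).\tag{15}$$

*Dimensions one and two.* Let $4e/\ell\le w\le1/d$. On the circle $|z|=w$, use (14) with $\mathcal I=[w/2,w]$ and $a=4$. Lemma B.3, with $F=R$ and $w_1=w_2=w$, gives
$$\sqrt{\ell w}\le C_1\Big(q+w\int_{w/2}^w\Phi\,d\lambda\Big)$$
for a constant $C_1\ge2$. The choice $w=4C_1^2q^2/\ell$ is admissible and yields $\int_{w/2}^w\Phi\,d\lambda\ge q/w$. By (3),
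$$\int\Phi\,d\mu\gtrsim q\,w^{d/2-2}\asymp\sqrt\ell\,(\ell/q^2)^{(3-d)/2}.$$

*Dimension three.* Here all scales contribute, and we combine them by a change of variable. Put
$$w_1=q^2/\ell,\qquad w_2=e^{-12},\qquad L(w)=\log(1/w),\qquad\varrho(w)=wL(w)^4 .$$
We may assume $w_1\le w_2/2$. On $(0,w_2]$ we have $\varrho<1/3$ and $d\log\varrho/d\log w\ge2/3$. Using principal branches, define
$$\Lambda(w)=-2\log\big(\sqrt{w_1}+\sqrt{w_1-w}\,\big),\qquad\psi(w)=w\Lambda(w)^4,\qquad F=R\circ\psi .$$
These functions are analytic in the disc $|w|<w_2$ slit along $[w_1,w_2)$, with continuous boundary values. Moreover $|F'(0)|=\ell\,L(4w_1)^4\ge4e/w_1$. We bound $F$ on the three sets required by Lemma B.3.

- On $[0,w_1]$ we have $0<\Lambda\le L(w_1)$. So $\psi\in[0,\varrho(w_1)]$ and $|F|\le1$.
- On $|w|=w_2$, the modulus of $\sqrt{w_1}+\sqrt{w_1-w}$ lies between $\sqrt{w_2/2}$ and $2\sqrt{w_2}$, so $|\psi|\lesssim1$. Then (14) with $\mathcal I=[1/6,1/3]$, and (3), give $\log|F|\le C(q+\int\Phi\,d\mu)$.
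- On either edge of the slit, $|\sqrt{w_1}\pm i\sqrt{w-w_1}|=\sqrt w$. Hence $\Lambda=L+i\vartheta$ with $|\vartheta|<\pi$, and $|\psi-\varrho|\lesssim wL^3$. Use (14) with $\mathcal I_w=[\varrho(w)-wL(w)^3,\varrho(w)]$. This gives $\log|F|\le C\big(q+wL^3\int_{\mathcal I_w}\Phi\,d\lambda\big)$.

Since $q/\sqrt{w_1}=\sqrt\ell$, Lemma B.3 yields
$$\sqrt\ell\,L(4w_1)^2\lesssim\sqrt\ell+\int\Phi\,d\mu+\int_{w_1}^{w_2}\frac{L(w)^3}{\sqrt w}\int_{\mathcal I_w}\Phi(\lambda)\,d\lambda\,dw.\tag{16}$$

We exchange the last two integrals. If $\lambda\in\mathcal I_w$, write $\lambda=\varrho(w_\lambda)$ with $0<w_\lambda\le w$. Then $\log(\varrho(w)/\lambda)\le2/L(w)$, so $\log(w/w_\lambda)\le3/L(w)\le1/4$. For fixed $\lambda$, the relevant $w$ therefore satisfy $w\asymp w_\lambda$ and $L(w)\asymp L(w_\lambda)$, and they lie in an interval of length $\lesssim w_\lambda/L(w_\lambda)$. The $w$-integral is thus $\lesssim\sqrt{w_\lambda}\,L(w_\lambda)^2=\sqrt\lambda$.

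By (3), the last term of (16) is $\lesssim\int\Phi\,d\mu$. For large $\ell/q^2$, the term $\sqrt\ell$ can be absorbed into the left-hand side. This proves (15). ∎

**Corollary 5.3.** *Let $0<\sigma\le1$, $q\ge1$ and $\ell\ge Cq^2$. Let $s^*$ be the least $s$ for which some $(q,s)$-scheme, consistent with step $\ell$, is mean-square stable for all $A\in\mathcal A_d(M)$ and all errors of level at most $\sigma$. Then*
$$s^*\asymp\sqrt\ell\,\big(1+\sigma^2V_d(\ell/q^2)\big).$$
*The same holds if the error bound (5) is required in place of stability.*

*Proof.* Use Theorem 4.3 with the least admissible $b$, and Theorem 5.2 with the errors $\xi_i=\pm\sigma v_i$. ∎

In particular, $s=O(\sqrt\ell)$ is possible exactly when $\sigma^2V_d(\ell/q^2)=O(1)$. For $q=1$ this is the second row of Table 1. For general $q$, that row gives the largest possible ratio $s/q$ of low- to high-precision products.

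## 6 Conclusions

For symmetric linear diffusion with unbiased, locally correlated rounding errors, we determined up to constants the stability threshold of the mixed-precision RKC1 scheme and the least cost of any stable scheme with fixed coefficients. Dimension three is critical. At fixed precision and with one high-precision product, a step $\ell$ costs of order $\ell^{3/2}$, $\ell$, $\sqrt\ell\log^2\ell$ and $\sqrt\ell$ products for $d=1,2,3$ and $d\ge4$.

The lower bound applies to schemes of every order. It does not cover coefficients chosen from the data, nonlinear devices such as splitting a vector into low-precision slices, or errors without a lower level. The new scheme is of first order and has large constants, and we have not tested it numerically. Practical parameter choices, higher order, nonlinear problems and round-to-nearest arithmetic are not treated here.

## Appendix A. Technical results for the scheme with multiscale damping

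*Proof of Lemma 4.1.* We take generating functions in $\zeta$ and substitute $p=(1-\zeta)/(1+\zeta)$, which maps the unit disc onto the right half-plane. Then
$$\frac{(1-\zeta)^2}\zeta=\frac{4p^2}{1-p^2},\qquad\frac{1-\zeta^2}\zeta=\frac{4p}{1-p^2},$$
and the map $e\mapsto z^r$ in (10) has symbol $p/(p+\tau_r)$. Define
$$\chi(p)=\tau+\sum_{k=0}^J\frac{\eta_k\tau_k\,p}{p+\tau_k},\qquad Z(p)=\Big(1-\frac x4\Big)p+\frac x{4p}+\chi(p).$$
From (10),
$$\sum_jg_j\zeta^j=\frac{1-p^2}{4pZ},\qquad\sum_{j\ge0}E_j\zeta^j=\frac{(1+p)(p+\chi)}{2pZ}.$$

We have $\tau^2\le x\le2$. For $\operatorname{Re}p\ge0$ and $p\ne0$, it follows that $\operatorname{Re}Z\ge\operatorname{Re}\chi\ge\tau$. So $Z$ is a passive impedance in the sense of network theory [10]. Both generating functions are also finite at $p=0$ and $p=\infty$. Hence they have no poles in $|\zeta|\le1$.

For $\zeta=e^{i\omega}$ we have $p=it$ with $t=-\tan(\omega/2)$, and $|d\omega|=2\,|dt|/(1+t^2)$. Put
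$$Y(t)=\operatorname{Re}\frac1{Z(it)}=\frac{\operatorname{Re}\chi(it)}{|Z(it)|^2}\ge0.$$
Integrating $1/Z(p)$ and $1/Z(1/p)$ around large half-discs in the right half-plane gives
$$\frac1\pi\int_{\mathbb R}Y\,dt=\frac1{1-x/4}\le2,\qquad\frac1\pi\int_{\mathbb R}\frac Y{t^2}\,dt=\frac4x.\tag{17}$$

i) Since $\sum_k\eta_k\le1$, we have $|it+\chi(it)|\le\tau+2|t|$. Also $|Z|^{-2}\le Y/\tau$. Parseval's identity and (17) give
$$\sum_{j\ge0}E_j^2=\frac1{4\pi}\int_{\mathbb R}\frac{|it+\chi|^2}{t^2|Z|^2}\,dt\le\frac1{4\pi\tau}\int_{\mathbb R}\Big(\frac{2\tau^2}{t^2}+8\Big)Y\,dt\le\frac6\tau.$$

ii) For $k\ge1$ we have $g_k=\pi^{-1}\int_{-\pi}^\pi\operatorname{Im}\tilde g(\omega)\sin k\omega\,d\omega$. Moreover $|\operatorname{Im}\tilde g|=(1+t^2)Y/(4|t|)$ and $|\sum_{k=1}^j\sin k\omega|\le1/|\sin(\omega/2)|$. Therefore
$$|S_j|\le\frac1{2\pi}\int_{\mathbb R}\frac{\sqrt{1+t^2}}{t^2}\,Y\,dt\le\frac12\Big(\frac4x+2\Big)\le\frac4x.$$

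iii) By symmetry, let $t>0$. Then $0\le\operatorname{Im}\chi(it)\le t$. If $t<\sqrt x/4$, then $-\operatorname{Im}Z\ge x/(4t)-2t\ge x/(8t)$, so $|\tilde g|\lesssim1/x$. If $t>\sqrt x$, then $\operatorname{Im}Z\ge t/4$, so $|\tilde g|\le1/\sin^2(\omega/2)$. These two cases give the bound outside $\Omega$.

On $\Omega$ we have $\tau_r/4\le t\le2\tau_r$, and therefore
$$\operatorname{Re}\chi(it)\ge\frac{\eta_r\tau_rt^2}{t^2+\tau_r^2}\ge\frac{\eta_r\tau_r}{17}.$$
By (17),
$$\int_\Omega|\tilde g|^2d\omega\lesssim\frac1{\eta_r\tau_r}\int_{\mathbb R}\frac Y{t^2}\,dt\lesssim\frac{8^r}{\eta_r}.\qquad∎$$

*Proof of Lemma 4.2.* Let $B_l'=B_{l-2}\cup B_{l-1}\cup B_l$. For $j\in B_l$ we have $(\Pi f)_j=(1+a_j)\bar f_{l-1}-a_j\bar f_{l-2}$ with $0\le a_j\le3/2$. Thus the $\ell^2$ norms over these sets satisfy $\|\mathcal Df\|_{B_l}\le5\|f\|_{B_l'}$.

The operator $\mathcal D$ annihilates affine sequences. Subtract from $f$ the affine sequence that agrees with it at the first two points of $B'_l$. On $B'_l$ the remainder is a double partial sum of $\varphi$, with norm at most $(3h)^2\|\varphi\|_{B'_l}$. Summing squares over $l$ gives
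$$\|\mathcal Df\|\lesssim\|f\|\qquad\text{and}\qquad\|\mathcal Df\|\lesssim h^2\|\varphi\|.$$
Let $f^{\rm hi}$ be the square summable sequence with transform $\mathbf 1_{|\omega|>1/h}\,\tilde\varphi/(1-e^{i\omega})^2$. Apply the first estimate to $f^{\rm hi}$ and the second to $f-f^{\rm hi}$. ∎

## Appendix B. Technical results for the stability barrier

The first lemma is Carleman's inequality [8, Chapter XI] for nilpotent matrices. The other two use standard arguments of potential theory [9].

**Lemma B.1.** *If $B$ is a strictly triangular complex matrix, then $\|(I-B)^{-1}\|\le e^{(1+\|B\|_F^2)/2}$.*

*Proof.* Let $a_1\ge\dots\ge a_n$ be the squared singular values of $I-B$. Then $\prod a_i=1$ and $\sum a_i=n+\|B\|_F^2$. Hence
$$a_n^{-1}=\prod_{i<n}a_i\le\exp\sum_{i<n}(a_i-1)\le\exp(1+\|B\|_F^2).\qquad∎$$

**Lemma B.2.** *Let $P$ be a complex polynomial of degree at most $q$, and let $|z-\lambda|\le a|\mathcal I|$ for all $\lambda$ in a real interval $\mathcal I$. Then*
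$$\log|P(z)|\le q\log(1+2ea)+\frac1{|\mathcal I|}\int_{\mathcal I}\log|P(\lambda)|\,d\lambda.$$

*Proof.* By factorization, it suffices to treat $P(\lambda)=\lambda-z_0$. Let $\Delta=\max(\operatorname{dist}(z_0,\mathcal I),|\mathcal I|/(2e))$. The mean of $\log|\lambda-z_0|$ over $\mathcal I$ is at least $\log\Delta$, since its minimum over $z_0$ is $\log(|\mathcal I|/(2e))$, attained at the midpoint. On the other hand, $|z-z_0|\le a|\mathcal I|+\operatorname{dist}(z_0,\mathcal I)\le(1+2ea)\Delta$. ∎

**Lemma B.3.** *Let $0<w_1\le w_2$. Let $F$ be analytic in $\{|w|<w_2\}\setminus[w_1,w_2)$, with continuous boundary values, the two edges of the slit being distinct. Suppose that $|F|\le1$ on $[0,w_1]$ and $|F'(0)|\ge4e/w_1$. Suppose also that $\log|F|\le B$ on $|w|=w_2$ and $\log|F|\le f(w)$ on both edges of the slit, where $B\ge0$ and $f\ge0$ is continuous. Then*
$$|F'(0)|^{1/2}\lesssim\frac B{\sqrt{w_2}}+\int_{w_1}^{w_2}f(w)\,w^{-3/2}\,dw.$$

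*Proof.* By Cauchy's estimate, there is $w_0$ with $|w_0|=e/|F'(0)|\le w_1/4$ and $|F(w_0)|\ge e$. It does not lie in $[0,w_1]$, so $w_0=\zeta_0^2$ with $\operatorname{Im}\zeta_0>0$.

The function $\log|F(\zeta^2)|$ is subharmonic and bounded above in the upper half-disc of radius $\sqrt{w_2}$. The maximum principle gives
$$1\le\frac{2B}\pi\arg\frac{\sqrt{w_2}+\zeta_0}{\sqrt{w_2}-\zeta_0}+\frac1\pi\int_{w_1\le t^2\le w_2}\frac{\operatorname{Im}\zeta_0}{|t-\zeta_0|^2}\,f(t^2)\,dt.$$
Since $|\zeta_0|\le\sqrt{w_1}/2$, the first term is $\lesssim B|\zeta_0|/\sqrt{w_2}$, and the kernel in the second is at most $4|\zeta_0|/t^2$. Substitute $w=t^2$ and use $|\zeta_0|^2=e/|F'(0)|$. ∎
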